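# Global Leader Tracking of Euler-Lagrange Agents on Switching Leader-Rooted Digraphs Using a Bounded, Communication-Free Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a model-independent algorithm with which fully actuated Euler-Lagrange agents track any leader of bounded velocity and acceleration. The algorithm is a memoryless relay with bounded torque, and it uses no observer and no communication. The directed sensing graph may switch arbitrarily, provided that it contains a spanning tree rooted at the leader at almost every time. From every initial condition, the tracking errors decay at a prescribed exponential rate after a finite transient. The gains are computed from bounds on the agent dynamics, the disturbances and the leader's motion. They do not depend on the initial conditions, the graph or the number of agents. The relay amplitudes of the different coordinates must satisfy an explicit ratio condition, which we prove necessary and sufficient for this algorithm to admit a tuning that works on all such networks. If a bound on the initial errors is known, relative measurements alone suffice. On a fixed graph, a small boundary layer or measurement error of size $\epsilon$ gives an ultimate tracking error $O(\epsilon)$.

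**Index Terms:** model-independent, Euler-Lagrange agent, directed graph, switching network, tracking, bounded control

## I. Introduction

Leader tracking is a basic coordination task for networks of mechanical agents. Each follower must reproduce the motion of a leader that only some followers can sense. When the followers obey Euler-Lagrange equations, the Coriolis forces grow quadratically with velocity, and an uncertain inertia matrix couples the coordinates of each agent. Both effects are harder to handle when the interactions are directed and change over time.

We review two groups of results. *Adaptive algorithms* estimate parameters or gains online. Leader tracking of this kind has been obtained on switching networks [2], [3], and for a leader with uncertain parameters on directed graphs [4]. In these works the leader is generated by an exosystem, and the agents communicate in order to run a distributed observer. Leaderless consensus on directed graphs is treated in [5]. An adaptive design without communication is given in [6]. It uses bearing measurements on an undirected graph, and for accelerating leaders it achieves local, practical tracking.

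*Model-independent algorithms* use only bounds on the dynamics. The tracking algorithms of [7], [8] require undirected interactions among the followers. The work closest to this paper is that of Ye, Anderson and Yu [1], who allow a directed graph and any leader with bounded velocity and acceleration. Their main result, [1, Theorem 2], establishes semi-global exponential tracking. It requires a finite-time observer running on a communication graph, and gains that depend on the sensing graph and on a bound for the initial conditions. Switching is allowed subject to a dwell time. Dong and Chen [9] later obtained global fixed-time tracking on a fixed directed graph. They use a distributed observer for a leader with known linear dynamics, and their torque is an unbounded function of the state.

Input constraints have been studied separately. Global tracking by saturated second-order agents on directed graphs is obtained in [10] with an anti-windup compensator. Consensus under velocity and input constraints, with an application to manipulators, is studied in [11].

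### A. Motivation for Removing the Observer

A distributed observer reduces network tracking to separate single-agent problems, at the price of a communication network that must itself stay connected. It is natural to ask whether sensing is enough. For single integrators, the signum of a sum of relative states gives tracking on directed graphs [12]. For Euler-Lagrange agents the same choice can diverge, however large the gain, as Section V shows. The reason is that torque applied to one coordinate can drive another coordinate the wrong way.

Global convergence raises a second difficulty. No bounded torque dominates the Coriolis forces at all velocities, and a larger torque can itself produce larger velocities.

### B. Contributions of this paper

Throughout, the agents are fully actuated, bounds on their dynamics and on the leader's velocity and acceleration are known, and the sensing graph has a leader-rooted spanning tree at almost every time.

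Theorem 1 gives a bounded, memoryless algorithm that achieves tracking from every initial condition under arbitrary switching. The table compares it with [1].

| | Ye, Anderson and Yu [1] | Theorem 1 |
|---|---|---|
| Initial conditions | in a known bounded set | arbitrary |
| Observer and communication | required | none |
| Switching | finitely many graphs, with dwell time | any measurable weights |
| Gains depend on the network | yes | no |
| Torque | grows with the error | bounded a priori |
| Exponential rate | depends on the network | prescribed |
| Own state measured | position and velocity | velocity |

To our knowledge, no earlier algorithm achieves global tracking of such a leader on directed Euler-lagrange networks with bounded torque and without communication or controller states.

Three further results accompany Theorem 1. If the initial errors have a known bound, as in [1], the agents need not measure their own velocities (Theorem 2). On a fixed graph, global practical tracking holds under small measurement errors and a continuous approximation of the relay (Theorem 3). The condition on the ratios of the relay amplitudes is exact: when it fails, some admissible switching network has a periodic orbit, whatever the remaining gains (Theorem 4).

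Two ingredients are borrowed. Grading the amplitudes so that the coordinates enter sliding one after another is Utkin's hierarchy of controls [13]. The signum of a neighbour sum on switching directed graphs comes from Cao, Ren and Meng [12], and Lemma 3 is a version of their convergence principle. Bounded control of a single Lagrangian system also has a long history, see e.g. [14]. What makes the combination global is a braking rule whose ultimate velocity bound depends on the ratios of the amplitudes but not on their common scale.

Section II collects preliminaries and states the problem. Section III presents the algorithm and proves Theorems 1–3. Section IV proves necessity, Section V gives two examples, and Section VI concludes.

## II. Background and Problem Statement

### A. Mathematical Notation and Matrix Theory

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_1$ for the $l_1$-norm, $e_k$ for the $k$th unit vector, and $\mathbf 1$ for the vector of ones. The median of three numbers is denoted by $\operatorname{med}$, and $\operatorname{sgn}(0)=0$. We abbreviate "almost everywhere" by a.e. and "locally absolutely continuous" by AC.

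For $x\in\mathbb R^p$, the $k$th entry is $x^{(k)}$. The subvectors with the indicated indices are $x^{<k}$, $x^{\ge k}$ and $x^{>k}$, and an empty vector has norm zero. For a matrix $M$, the block $M^{\ge k}$ has rows and columns $\ge k$, and the block $M^{\ge k,<k}$ has rows $\ge k$ and columns $<k$.

Given $0<k_m\le k_M$, put
$$\kappa=\frac{k_M}{k_m},\qquad \theta=\frac{\kappa-1}{2\sqrt\kappa},\qquad \omega=\sqrt{1+\theta^2}=\frac{\kappa+1}{2\sqrt\kappa}.\tag{1}$$
The first lemma is a form of the Kantorovich inequality [15].

**Lemma 1.** *Let $M$ be a symmetric matrix of any size with $k_mI\le M\le k_MI$. The first row of $M^{-1}$ equals $m^{-1}[1,\eta^\top]$, where $k_m\le m\le k_M$ and $\|\eta\|\le\theta$.*

*Proof.* The eigenvalues of $M^{-1}$ lie in $[k_M^{-1},k_m^{-1}]$. This gives the bounds on $m$, and also
$$M^{-2}\le (k_m^{-1}+k_M^{-1})M^{-1}-(k_mk_M)^{-1}I.$$
Taking the $(1,1)$ entry and multiplying by $m^2$ yields
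$$1+\|\eta\|^2\le \frac{m(k_m+k_M-m)}{k_mk_M}\le\frac{(k_m+k_M)^2}{4k_mk_M}=1+\theta^2.\qquad\blacksquare$$

**Lemma 2.** *Let $f,g$ be scalar AC functions on an interval $[t_0,t_1)$.*

*(a) There holds $\dot f=\dot g$ a.e. on $\{f=g\}$.*

*(b) If $\dot f\le-c<0$ a.e. on $\{f>a\}$, then $f(t)\le\max\{a,\,f(t_0)-c(t-t_0)\}$.*

*Proof.* (a) The derivatives agree at every non-isolated point of $\{f=g\}$ where both exist, and the isolated points are countable. (b) Suppose $f(t)>a$. Then $f>a$ on $[t_0,t]$, since otherwise $f$ would decrease from the last earlier time at which it equals $a$. Now integrate. $\blacksquare$

### B. Graph Theory

The graph $\mathcal G(t)$ has nodes $0,1,\dots,n$ and finite, measurable weights $a_{ij}(t)\ge0$, with $a_{ii}=a_{0j}=0$. There is an edge from $j$ to $i$ when $a_{ij}(t)>0$, meaning that $i$ senses $j$. We call the graph *rooted* if it contains a directed spanning tree with root $0$, that is, if every node can be reached from node $0$.

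**Lemma 3.** *Let $\mathcal G(t)$ be rooted a.e. on $[t_0,t_1)$. Let $x_1,\dots,x_n$ be scalar AC functions, and put $x_0=0$ and $\Delta_i=\sum_{j=0}^n a_{ij}(x_i-x_j)$. Suppose that, for each $i$, $\operatorname{sgn}(\Delta_i)\dot x_i\le-c<0$ a.e. on $\{\Delta_i\ne0\}$. Then $V=\max_i|x_i|$ satisfies*
$$V(t)\le\max\{0,\,V(t_0)-c(t-t_0)\}.$$

*Proof.* The function $V$ is AC. By Lemma 2(a), outside a null set we have $\dot V=\sigma\dot x_i$ for *every* $i$ and $\sigma\in\{\pm1\}$ with $\sigma x_i=V$. Enlarge the null set so that the hypotheses hold outside it, and take a remaining time at which $V>0$.

Choose $\sigma$ such that $\mathcal I=\{i:\sigma x_i=V\}$ is nonempty. Since $0\notin\mathcal I$ and the graph is rooted, some $i\in\mathcal I$ senses a node outside $\mathcal I$. All terms of $\sigma\Delta_i$ are nonnegative and one is positive. Hence $\dot V=\sigma\dot x_i\le-c$, and Lemma 2(b) applies. $\blacksquare$

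Let $\mathcal L_{22}\in\mathbb R^{n\times n}$ be the follower block of the Laplacian. Its diagonal entries are $\sum_{j=0}^na_{ij}$ and its off-diagonal entries are $-a_{ij}$. The following standard fact is needed only for Theorem 3.

**Lemma 4** (see [16]). *For a rooted graph, $\mathcal L_{22}$ is invertible and its inverse is entrywise nonnegative. In particular, $\varpi=\mathcal L_{22}^{-1}\mathbf 1$ has positive entries.*

### C. Euler-Lagrange Systems

Follower $i\in\{1,\dots,n\}$ has coordinates $q_i\in\mathbb R^p$, input $\tau_i\in\mathbb R^p$, and dynamics
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+\zeta_i(t)=\tau_i.\tag{2}$$
Here $M_i$ is continuously differentiable, $C_i$ and $g_i$ are continuous, and the disturbance $\zeta_i$ is measurable. As in [1], the following properties hold with known constants.

- **P1.** $M_i$ is symmetric.
- **P2.** $k_mI\le M_i\le k_MI$, where $k_m>0$.
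- **P3.** $\dot M_i=C_i+C_i^\top$.
- **P4.** $\|C_i\|\le k_C\|\dot q_i\|$ and $\|g_i\|\le k_g$.
- **P5.** $\|\zeta_i\|\le k_\zeta$.

### D. Problem Statement

Node $0$ is the leader, with trajectory $q_0(t)$. Put $\tilde q_i=q_i-q_0$. *Leader tracking* is achieved if $\tilde q_i\to0$ and $\dot{\tilde q}_i\to0$ for every $i$.

**Assumption 1.** The velocity $\dot q_0$ is AC, and $\|\dot q_0\|\le k_p$ and $\|\ddot q_0\|\le k_q$ a.e., with $k_p,k_q$ known.

**Assumption 2.** The graph $\mathcal G(t)$ is rooted for almost every $t\ge0$.

The designer chooses a time constant $\mu>0$. We measure the error by
$$\mathcal E(t)=\max_i\big(\|\dot{\tilde q}_i(t)\|+\mu^{-1}\|\tilde q_i(t)\|\big),\qquad \mathcal E_0=\mathcal E(0).\tag{3}$$
Follower $i$ has access only to its own velocity and to the sensed sum
$$z_i=\sum_{j=0}^na_{ij}(t)\big[(q_i-q_j)+\mu(\dot q_i-\dot q_j)\big].\tag{4}$$

**Remark 1** (Comparison of assumptions). Assumptions 1 and 2 follow from the hypotheses of both the fixed-graph and the switching-graph theorems of [1]. The nonzero weights need no upper or lower bound. Some observer-based results, such as [2], allow graphs that are only jointly connected, because an exosystem predicts the leader while links are absent. That setting is not covered here.

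## III. Leader Tracking on Fixed and Switching Directed Networks

### A. Model-Independent Control Law

For $k=1,\dots,p$, follower $i$ applies
$$\tau_i^{(k)}=-\beta b_k\operatorname{sgn}\big(y_i^{(k)}\big),\qquad y_i^{(k)}=\operatorname{med}\big(\dot q_i^{(k)}-\nu,\ z_i^{(k)},\ \dot q_i^{(k)}+\nu\big).\tag{5}$$
The torque opposes $z_i^{(k)}$ while $|\dot q_i^{(k)}|<\nu$, and it brakes when $|\dot q_i^{(k)}|>\nu$. The gains are a scale $\beta>0$, a threshold $\nu>0$, and a *profile* $b=(b_1,\dots,b_p)^\top$ with $b_1\ge\dots\ge b_p=1$. Any positive amplitudes shared by the agents take this form after relabelling the coordinates.

For $\epsilon\ge0$, an *$\epsilon$-solution* is a family of AC functions $(q_i,\dot q_i)$ that satisfies (2) a.e. with
$$|\tau_i^{(k)}|\le\beta b_k,\qquad \tau_i^{(k)}=-\beta b_k\operatorname{sgn}\big(y_i^{(k)}\big)\ \text{ whenever }|y_i^{(k)}|>\epsilon.\tag{6}$$
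A *solution* is a $0$-solution. This class includes all Filippov solutions of (2), (5).

The differential inclusion defined by (2) and (6) has nonempty compact convex values. It is locally bounded, upper semicontinuous in the state and measurable in time. Solutions therefore exist locally and can be continued while they remain bounded [17, §7]. We always take them maximally continued, and we do not need uniqueness.

By the definition of the median, for $\sigma\in\{\pm1\}$,
$$\sigma\dot q_i^{(k)}>\nu+\epsilon\ \Longrightarrow\ \sigma y_i^{(k)}>\epsilon,\tag{7a}$$
$$\sigma z_i^{(k)}>\epsilon\ \text{ and }\ \sigma\dot q_i^{(k)}>\epsilon-\nu\ \Longrightarrow\ \sigma y_i^{(k)}>\epsilon.\tag{7b}$$

Define the *margin* of the profile by
$$\delta=\delta(b)=\min_{1\le k\le p}\big(b_k-\theta\|b^{>k}\|\big).\tag{8}$$
The term $k=p$ shows that $\delta\le1$. For $Y>0$, define
$$\ell(Y)=k_q+\frac{Y+k_p}{\mu},\qquad \xi(Y)=k_CY^2+k_g+k_\zeta+k_M\ell(Y).\tag{9}$$

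For the analysis, put
$$r_i=\mu^{-1}\tilde q_i-\dot q_0,\qquad s_i=\dot q_i+r_i=\dot{\tilde q}_i+\mu^{-1}\tilde q_i,\qquad s_0=0.$$
Then $\|s_i\|\le\mathcal E$, and
$$z_i=\mu\sum_{j=0}^na_{ij}(s_i-s_j),\qquad M_i\dot s_i=\tau_i+d_i,\tag{10}$$
where $d_i=M_i\dot r_i-C_i\dot q_i-g_i-\zeta_i$. At almost every time with $\|\dot q_i\|\le Y$, we have $\|\dot r_i\|\le\ell(Y)$ and $\|d_i\|\le\xi(Y)$.

### B. An Upper Bound on the Velocities

The next lemma uses no property of the graph. Its ultimate bound does not increase with $\beta$, which allows $\beta$ to be chosen afterwards to dominate the Coriolis forces.

**Lemma 5.** *Let $\beta\ge3(k_g+k_\zeta)$ and $0\le\epsilon\le\nu/2$. Every $\epsilon$-solution exists on $[0,\infty)$ and satisfies*
$$\|\dot q_i(t)\|\le\sqrt\kappa\,\max\Big\{6\nu\|b\|_1,\ \|\dot q_i(0)\|-\frac{\beta t}{6k_M}\Big\}.\tag{11}$$

*Proof.* For each $k$,
$$\dot q_i^{(k)}\tau_i^{(k)}\le\beta b_k\big(3\nu-|\dot q_i^{(k)}|\big).$$
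If $|\dot q_i^{(k)}|\le3\nu/2$, this follows from $|\tau_i^{(k)}|\le\beta b_k$. Otherwise (7a) shows that the left side equals $-\beta b_k|\dot q_i^{(k)}|$.

Let $W=(\dot q_i^\top M_i\dot q_i/k_M)^{1/2}$. This function is AC, and $W\le\|\dot q_i\|\le\sqrt\kappa\,W$. By P3 and $b_k\ge1$,
$$k_MW\dot W=\dot q_i^\top(\tau_i-g_i-\zeta_i)\le\beta\Big(3\nu\|b\|_1-\frac23\|\dot q_i\|\Big).$$
Thus $\dot W\le-\beta/(6k_M)$ a.e. on $\{W>6\nu\|b\|_1\}$. Lemma 2(b) gives (11), which excludes finite escape. $\blacksquare$

Once the velocity is bounded, a positive margin lets the $k$th torque overcome all later torques. Let $\chi_{ik}^\top$ be the first row of $(M_i^{\ge k})^{-1}M_i^{\ge k,<k}$. Terms containing $\chi_{i1}$ are zero.

**Lemma 6.** *Let Assumption 1 hold, let $\delta>0$ and $\beta\ge3\omega\xi(Y)/\delta$, and put $\alpha=\beta\delta/(3k_M)$. Then $\ell(Y)\le\alpha$. Along an $\epsilon$-solution, for $\sigma\in\{\pm1\}$ and at almost every time with $\|\dot q_i\|\le Y$ and $\sigma y_i^{(k)}>\epsilon$,*
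$$\sigma\big(\dot s_i^{(k)}+\chi_{ik}^\top\dot s_i^{<k}\big)\le-2\alpha.\tag{12}$$

*Proof.* First, $\alpha\ge\xi(Y)/k_M\ge\ell(Y)$. Rows $k,\dots,p$ of the second equation in (10) read
$$M_i^{\ge k}\dot s_i^{\ge k}+M_i^{\ge k,<k}\dot s_i^{<k}=(\tau_i+d_i)^{\ge k}.$$
The principal submatrix $M_i^{\ge k}$ inherits P2. Multiply by the first row $m^{-1}[1,\eta^\top]$ of its inverse, and use Lemma 1 and (6). The left side of (12) is then at most
$$\frac{-\beta b_k+\theta\beta\|b^{>k}\|+\omega\xi(Y)}{m}\le-\frac{2\beta\delta}{3m}\le-2\alpha.\qquad\blacksquare$$

### C. Stability Proof

**Theorem 1.** *Let P1–P5 and Assumptions 1 and 2 hold. Choose any $\mu>0$, and gains satisfying*
$$\delta(b)>0,\qquad \nu>k_p+\mu k_q,\qquad \beta\ge\frac{3\omega\,\xi(\mathcal Y)}{\delta(b)},\quad\text{where }\ \mathcal Y=6\sqrt\kappa\,\nu\|b\|_1.\tag{13}$$
*Then every solution of (2), (5), from every initial condition, exists on $[0,\infty)$ and achieves leader tracking. More precisely, there is a time $T\le c\,\mathcal E_0(1+\mathcal E_0)$ such that*
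$$\mathcal E(t)\le c\,\mathcal E_0(1+\mathcal E_0)\quad(t\le T),\qquad \tilde q_i(t)=e^{-(t-T)/\mu}\tilde q_i(T)\quad(t\ge T).\tag{14}$$
*The constant $c$ depends only on $p$, $\mu$, the gains, and the constants in P1–P5 and Assumption 1. Gains satisfying (13) always exist. Neither they nor $c$ depend on $n$ or $\mathcal G(\cdot)$.*

*Proof.* The profile $b_k=(1+\theta)^{p-k}$ has $\delta=1$, because $\theta\sum_{l>k}b_l=b_k-1$. Since $\mathcal Y$ does not involve $\beta$, the conditions (13) can then be met in the order written.

Write $\ell=\ell(\mathcal Y)$ and $\xi=\xi(\mathcal Y)$, let $\alpha$ be as in Lemma 6, and put
$$\rho=\frac{\nu-k_p}{\mu}-k_q.$$
Then $0<\rho\le\ell\le\alpha$. The rest of the proof has four parts. Part 1 bounds the velocities. Parts 2 and 3 form the step of an induction over the coordinates. Part 4 bounds the transient.

*Part 1.* Since $\delta\le1\le\omega$, we have $\beta\ge3\xi\ge3(k_g+k_\zeta)$, so Lemma 5 applies. Note that $\|\dot q_i(0)\|\le k_p+\mathcal E_0$ and $k_p<\nu\|b\|_1$. Set $T_0=0$ if $\mathcal E_0\le5\nu\|b\|_1$, and $T_0=6k_M\mathcal E_0/\beta$ otherwise. In both cases (11) gives
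$$\|\dot q_i(t)\|\le\mathcal Y\qquad\text{for all }i\text{ and all }t\ge T_0.$$
In the second case, (11) also gives $\|\dot q_i\|\le\frac65\sqrt\kappa\,\mathcal E_0$, and hence $\|\dot{\tilde q}_i\|\le2\sqrt\kappa\,\mathcal E_0$, at all times. In both cases, therefore,
$$\mathcal E(t)\le\mathcal E_1:=\mathcal E_0+2\sqrt\kappa\,\mathcal E_0(1+T_0/\mu)\qquad(0\le t\le T_0).\tag{15}$$

*Part 2.* For $k=1,\dots,p$, define
$$T_k'=T_{k-1}+\mathcal E(T_{k-1})/\rho,\qquad T_k=T_k'+\mathcal E(T_k')/\rho.$$
We prove by induction that $s_i^{(k)}=0$ on $[T_k,\infty)$ for all $i$.

Suppose that $s_i^{<k}=0$ on $[T_{k-1},\infty)$ for all $i$, which is vacuous for $k=1$. Then $\dot s_i^{<k}=0$ a.e. on this interval. Lemma 6 and $\ddot q_i=\dot s_i-\dot r_i$ give, a.e. on the same interval,
$$\sigma y_i^{(k)}>0\ \Longrightarrow\ \sigma\dot s_i^{(k)}\le-2\alpha\ \text{ and }\ \sigma\ddot q_i^{(k)}\le-\alpha.\tag{16}$$
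By (7a), $\sigma\dot q_i^{(k)}$ decreases at rate at least $\alpha\ge\rho$ whenever it exceeds $\nu$. Its value at $T_{k-1}$ is at most $\nu+\mathcal E(T_{k-1})$. Lemma 2(b), applied for both signs, yields
$$|\dot q_i^{(k)}(t)|\le\nu\qquad(t\ge T_k').\tag{17}$$

*Part 3.* Consider the times $t\ge T_k'$ at which $\sigma z_i^{(k)}>0$. By (17) there are two cases.

If $\sigma\dot q_i^{(k)}>-\nu$, then (7b) and (16) give $\sigma\dot s_i^{(k)}\le-2\alpha\le-\rho$ a.e.

On the set where $\sigma\dot q_i^{(k)}=-\nu$, Lemma 2(a) gives $\ddot q_i^{(k)}=0$ a.e. There,
$$\sigma\dot s_i^{(k)}=\sigma\dot r_i^{(k)}=\frac{-\nu-\sigma\dot q_0^{(k)}}{\mu}-\sigma\ddot q_0^{(k)}\le-\rho.$$

By (10), Lemma 3 now applies on $[T_k',\infty)$ with $x_i=s_i^{(k)}$, $\Delta_i=z_i^{(k)}/\mu$ and rate $\rho$. Since $|s_i^{(k)}(T_k')|\le\mathcal E(T_k')$, every $s_i^{(k)}$ vanishes on $[T_k,\infty)$. This completes the induction.

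*Part 4.* Put $T=T_p$. For $t\ge T$ we have $s_i=0$, that is, $\dot{\tilde q}_i=-\tilde q_i/\mu$. This is the second statement in (14).

For $t\ge T_0$, (2) gives $\|\ddot q_i\|\le(\beta\|b\|+\xi)/k_m$. Hence $\mathcal E$ is Lipschitz on $[T_0,\infty)$ with constant
$$L=(\beta\|b\|+\xi)/k_m+\ell.$$
The interval $[T_0,T]$ consists of $2p$ consecutive intervals. Each has length $1/\rho$ times the value of $\mathcal E$ at its left end, so on each of them $\mathcal E$ grows by a factor of at most $1+L/\rho$. With (15),
$$\sup_{t\le T}\mathcal E(t)\le(1+L/\rho)^{2p}\mathcal E_1,\qquad T\le T_0+\frac{2p}{\rho}(1+L/\rho)^{2p}\mathcal E_1.$$
Since $T_0\le6k_M\mathcal E_0/\beta$, both right sides are at most $c\,\mathcal E_0(1+\mathcal E_0)$ for a constant $c$ of the stated kind. $\blacksquare$

**Remark 2** (Type of stability). From (14),
$$\mathcal E(t)\le K(\mathcal E_0)\,\mathcal E_0\,e^{-t/\mu},\qquad K(x)=c(1+x)e^{cx(1+x)/\mu}.$$
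A single choice of gains thus gives global asymptotic stability, together with an exponential estimate on every bounded set of initial errors. The estimate is uniform over all networks. No bounded torque can make $K$ constant: with a stationary leader, an agent of constant inertia that starts at rest at distance $X$ is still at distance $X-O(t^2)$ at time $t$, uniformly in $X$.

**Remark 3** (Changes to the network). Agents may join or leave without any retuning. If the spanning tree is lost for a while, Lemma 5 keeps the velocities bounded. Theorem 1 then applies from the state reached when Assumption 2 is restored.

### D. Tracking Using Only Relative Measurements

Setting $\nu=\infty$, by which we mean $y_i=z_i$, removes the agent's own velocity from (5):
$$\tau_i^{(k)}=-\beta b_k\operatorname{sgn}\big(z_i^{(k)}\big).\tag{18}$$
This algorithm already gives the semi-global conclusion of [1].

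**Theorem 2.** *Let P1–P5 and Assumptions 1 and 2 hold, and let $\mu>0$ and $\delta(b)>0$. Put $\lambda=1+2\kappa\|b\|/\delta$. Given $R>0$, choose $\beta\ge3\omega\xi(Y)/\delta$ with $Y=k_p+3\lambda^pR$. Then every solution of (2), (18) with $\mathcal E_0\le R$ exists on $[0,\infty)$ and satisfies*
$$\mathcal E(t)\le4\lambda^p\,\mathcal E_0\,e^{-t/\mu}.$$

*Proof.* Let $[0,t^*)$ be the maximal interval on which the solution exists and all $\|\dot q_i\|<Y$. We work within this interval. Since $\xi(Y)\le\beta/3$, (10) gives
$$\|\dot s_i\|\le\frac{4\beta\|b\|}{3k_m}=2\alpha(\lambda-1).$$
Put $T_0=0$ and $T_k=T_{k-1}+\lambda^{k-1}\mathcal E_0/(2\alpha)$. Integration shows that $\|s_i(t)\|\le\lambda^k\mathcal E_0$ for $t\le T_k$.

If all $s_i^{<k}$ vanish for $t\ge T_{k-1}$, then Lemma 6 allows Lemma 3 to be applied to $s_i^{(k)}$ with rate $2\alpha$. Hence all $s_i^{(k)}$ vanish for $t\ge T_k$. By induction $s_i=0$ for $t\ge T_p$, and so $\|s_i\|\le\lambda^p\mathcal E_0$ throughout $[0,t^*)$.

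The equation $\dot{\tilde q}_i=-\tilde q_i/\mu+s_i$ now gives $\mu^{-1}\|\tilde q_i\|\le\lambda^p\mathcal E_0$ and $\|\dot{\tilde q}_i\|\le2\lambda^p\mathcal E_0$. Thus $\|\dot q_i\|\le k_p+2\lambda^pR<Y$, which forces $t^*=\infty$.

Finally, $\alpha\ge\ell(Y)\ge3\lambda^pR/\mu$ and $\lambda\ge3$, so $T_p\le\lambda^p\mathcal E_0/(2\alpha)\le\mu/6$. We have $\mathcal E\le3\lambda^p\mathcal E_0$ up to $T_p$, and decay at rate $1/\mu$ afterwards. The claim follows from $3e^{1/6}<4$. $\blacksquare$

### E. Practical Tracking With an Imperfect Signum Function

To avoid chattering, one may replace $\operatorname{sgn}(y)$ in (5) by the continuous function $\operatorname{med}(-1,y/\epsilon_1,1)$. Suppose also that $z_i^{(k)}$ and $\dot q_i^{(k)}$ are measured with errors of at most $\epsilon_2$. The error in $y_i^{(k)}$ is then at most $\epsilon_2$, so the resulting trajectories are $\epsilon$-solutions with $\epsilon=\epsilon_1+\epsilon_2$. The following result is for fixed graphs only.

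**Theorem 3.** *Under the hypotheses of Theorem 1, let $\mathcal G$ be fixed. There are $\epsilon^*,c^*>0$, which may depend on $\mathcal G$ but not on the initial condition, such that every $\epsilon$-solution with $0<\epsilon\le\epsilon^*$ satisfies*
$$\limsup_{t\to\infty}\mathcal E(t)\le c^*\epsilon.$$

*Proof.* In this proof, $O(\epsilon)$ denotes a quantity bounded, for all large $t$, by $\epsilon$ times a constant independent of $\epsilon$ and of the solution. We decrease $\epsilon^*\le\nu/2$ finitely many times. The constants $\alpha$ and $\rho$ are those of Theorem 1.

By Lemma 5, eventually $\|\dot q_i\|\le\mathcal Y$. Then $\|\dot M_i\|\le2k_C\mathcal Y$, so $\chi_{ik}$ and $\dot\chi_{ik}$ are uniformly bounded. We show by induction on $k$ that $s_i^{(k)}=O(\epsilon)$ for all $i$. Assume that $s_i^{<k}=O(\epsilon)$ for all $i$.

*Part 1.* Put $v_i=\dot q_i^{(k)}+\chi_{ik}^\top s_i^{<k}$. Choose a constant $\epsilon'=O(\epsilon)$ such that eventually $\epsilon+|\chi_{ik}^\top s_i^{<k}|\le\epsilon'$ for all $i$. Since $\dot\chi_{ik}^\top s_i^{<k}=O(\epsilon)$, Lemma 6 gives, a.e. for large $t$,
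$$\sigma y_i^{(k)}>\epsilon\ \Longrightarrow\ \sigma\big(\dot v_i+\dot r_i^{(k)}\big)\le-2\alpha+O(\epsilon)\ \text{ and }\ \sigma\dot v_i\le-\alpha+O(\epsilon).\tag{19}$$
By (7a), the premise holds when $\sigma v_i>\nu+\epsilon'$. For small $\epsilon$, Lemma 2(b) therefore shows that eventually $|v_i|\le\nu+\epsilon'$.

*Part 2.* Put $u_i=\max\{v_i,\epsilon'-\nu\}+r_i^{(k)}$. Eventually $|u_i-s_i^{(k)}|\le3\epsilon'$. Consider large times at which $z_i^{(k)}>\epsilon$.

If $v_i>\epsilon'-\nu$, then (7b) and (19) give $\dot u_i\le-2\alpha+O(\epsilon)$ a.e. Otherwise $\dot q_i^{(k)}\le2\epsilon'-\nu$, and Lemma 2(a) gives $\dot u_i=\dot r_i^{(k)}\le-\rho+2\epsilon'/\mu$ a.e. For small $\epsilon$, we thus have $\dot u_i\le-\rho/2$ in both cases.

*Part 3.* Take $\varpi$ from Lemma 4 and put $U=\max_iu_i/\varpi_i$. If $i$ attains the maximum, the vector $u-U\varpi$ is nonpositive and its $i$th entry is zero. Hence
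$$(\mathcal L_{22}u)_i\ge U(\mathcal L_{22}\varpi)_i=U.$$
Let $\bar a$ be the largest absolute row sum of $\mathcal L_{22}$. By (10), $z_i^{(k)}\ge\mu(U-3\bar a\epsilon')$. Part 2 and Lemma 2(a) give, for large $t$,
$$\dot U\le-\frac{\rho}{2\max_j\varpi_j}\qquad\text{a.e. on }\{U>\epsilon/\mu+3\bar a\epsilon'\}.$$
So eventually $U\le\epsilon/\mu+3\bar a\epsilon'$, and $s_i^{(k)}\le O(\epsilon)$. Reversing all signs gives the lower bound and completes the induction.

The theorem follows from $s_i=O(\epsilon)$ and $\dot{\tilde q}_i=-\tilde q_i/\mu+s_i$. $\blacksquare$

## IV. Necessity of the Gain Condition on Dynamic Networks

We now show that $\delta(b)>0$ cannot be weakened. In the construction, teams of agents circulate around small closed paths. Whenever an agent approaches the outermost point of its path, inertial coupling pushes it outward in one coordinate although its torque in that coordinate points inward. The agents take turns occupying this outermost point, so the network never contracts.

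**Theorem 4.** *Suppose that $\delta(b)<0$, or that $\delta(b)=0$ and $k_\zeta>0$. Let $\beta,\mu>0$ and $\nu\in(0,\infty]$ be arbitrary, and let $q_0\equiv0$. Then there are finitely many followers, with constant inertia matrices satisfying P1–P2 and with $C_i=0$ and $g_i=0$, and a finite family of rooted graphs, with the following property.*

*For every sufficiently small $h>0$, there are a $4h$-periodic switching signal with dwell time proportional to $h$, and disturbances satisfying P5, for which (2), (5) has a nonconstant $4h$-periodic solution with $\sup_t\mathcal E(t)=O(h)$. If $\delta(b)<0$, the disturbances are zero.*

*Proof.* Part 1 constructs planar paths and Part 2 places agents on them. Part 3 constructs graphs for which (5) produces the required torques.

*Part 1.* Let $k_0$ attain the minimum in (8). Since $\delta\le0$, we have $k_0<p$ and $\theta>0$. Put $\mathcal S=\{k_0,\dots,p\}$, and for $k\in\mathcal S$ define
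$$\gamma_k=\Big(\sum_{l\in\mathcal S\setminus\{k\}}b_l^2\Big)^{1/2},\qquad f_k=\gamma_k^{-1}\sum_{l\in\mathcal S\setminus\{k\}}b_le_l.$$
The profile is nonincreasing, so $b_k-\theta\gamma_k\le\delta$ for all $k\in\mathcal S$. Take $\varepsilon=0$ if $\delta<0$, and $0<\varepsilon<\min\{1,k_\zeta/\beta\}$ otherwise. Then $\hat b_k=b_k-\varepsilon$ satisfies $0<\hat b_k<\theta\gamma_k$.

The matrix
$$N=\frac{2}{k_m+k_M}\begin{bmatrix}1&\theta\\ \theta&1+2\theta^2\end{bmatrix}$$
has trace $k_m^{-1}+k_M^{-1}$ and determinant $(k_mk_M)^{-1}$. Its eigenvalues are therefore $k_m^{-1}$ and $k_M^{-1}$. Because $0<\hat b_k<\theta\gamma_k$, the vectors
$$A_k=\beta N\begin{bmatrix}\hat b_k\\ \gamma_k\end{bmatrix},\qquad D_k=\beta N\begin{bmatrix}-\hat b_k\\ \gamma_k\end{bmatrix},\qquad P_k=\frac{A_k+D_k}{2}$$
all have positive entries.

Let $(\pi_1(\phi),\pi_2(\phi))$ be $4$-periodic, with values $(1,1)$, $(-1,1)$, $(-1,-1)$, $(1,-1)$ on $[0,1)$, $[1,2)$, $[2,3)$, $[3,4)$, respectively. Define $w_k:\mathbb R\to\mathbb R^2$ by
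$$w_k(0)=-P_k,\qquad w_k'=\beta N\,[\hat b_k\pi_1,\ \gamma_k\pi_2]^\top.$$
The derivative takes the values $A_k,D_k,-A_k,-D_k$ in turn. Hence $w_k(2)=P_k$ and $w_k(\phi+2)=-w_k(\phi)$, so both $w_k$ and its integral are $4$-periodic. Entrywise,
$$P_k-w_k\ge D_k\ \text{ on }[0,1),\qquad P_k-w_k\ge A_k\ \text{ and }\ P_k+w_k\ge0\ \text{ on }[3,4).\tag{20}$$

*Part 2.* A number $Q>0$ and an integer $J\ge1$ will be chosen below. For each $(k,\sigma_1,\sigma_2)\in\mathcal S\times\{\pm1\}^2$, form a team of $4J$ followers. The matrix $F=[\sigma_1e_k,\ \sigma_2f_k]$ has orthonormal columns. Give every member of the team the inertia $M$ defined by
$$M^{-1}=FNF^\top+k_M^{-1}(I-FF^\top).$$
It satisfies P1 and P2, and $M^{-1}F=FN$.

Member $j\in\{0,\dots,4J-1\}$ has phase $\phi=t/h+j/J$. Its trajectory and disturbance are
$$q(t)=\mu hF\begin{bmatrix}Q\\1\end{bmatrix}+h^2F\int_0^{\phi}w_k(\varphi)\,d\varphi,\qquad \zeta(t)=\beta\varepsilon\sigma_1\pi_1(\phi)e_k.$$
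Then $\dot q=hFw_k(\phi)$, and
$$M\ddot q+\zeta=\beta b_k\sigma_1\pi_1e_k+\sum_{l\in\mathcal S\setminus\{k\}}\beta b_l\sigma_2\pi_2e_l.\tag{21}$$

For small $h$ all speeds are below $\nu$, so (5) coincides with (18). Coordinates outside $\mathcal S$ vanish for every agent, and so do their torques. Thus (21) is the torque (5) provided that, for each agent $i$ of the team,
$$\operatorname{sgn}\big(-z_i^{(k)}\big)=\sigma_1\pi_1,\qquad \operatorname{sgn}\big(-z_i^{(l)}\big)=\sigma_2\pi_2\quad(l\in\mathcal S\setminus\{k\}).\tag{22}$$

*Part 3.* Phases are now taken modulo $4$. At each time, exactly one member of each team has phase in $[2,2+1/J)$. Call it the team's *front*. Uniformly in time, a general member and a front satisfy, respectively,
$$\frac{s}{h}=F\big([Q,1]^\top+w_k(\phi)\big)+O(h),\qquad \frac{s}{h}=F\big([Q,1]^\top+P_k\big)+O(h+1/J).$$

Every follower senses the leader with weight $1/J$, so all graphs are rooted. A member of team $(k,\sigma_1,\sigma_2)$ also senses the following agents with weight $1$. In each case, $Z$ denotes the value of $-z_i/(\mu h)=\sum_ja_{ij}(s_j-s_i)/h$ with the leader's term and the above remainders omitted.

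1. For $\phi\in[0,1)$, it senses the front of its own team. Then $Z=F(P_k-w_k)$. By (20), $Z$ has the signs required in (22).

2. For $\phi\in[3,4)$, it senses the front of team $(k,\sigma_1,-\sigma_2)$. Then
$$Z=F\,\big[P_k^{(1)}-w_k^{(1)},\ -2-P_k^{(2)}-w_k^{(2)}\big]^\top.$$
By (20), the first entry in brackets is at least $A_k^{(1)}>0$ and the second is at most $-2$. Again $Z$ has the required signs.

3. For $\phi\in[1,3)$, it senses the fronts of the teams $(l,\sigma_2\pi_2,1)$ for all $l\in\mathcal S\setminus\{k\}$. Then
$$Z=Q\Big(\sigma_2\pi_2\sum_{l\in\mathcal S\setminus\{k\}}e_l-(|\mathcal S|-1)\sigma_1e_k\Big)+O(1),$$
where the remainder is bounded independently of $Q$, $J$ and $h$. Since $\pi_1=-1$, the signs are as required for large $Q$.

Fix such a $Q$. In all three cases, the entries of $Z$ indexed by $\mathcal S$ are bounded away from zero, uniformly in $\phi$, $J$ and $h$. The omitted terms are $O(h+1/J)$. Fixing $J$ large therefore gives (22) for all small $h$.

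The graph is constant on each interval $[mh/J,(m+1)h/J)$, $m=0,1,\dots$. It cycles through $4J$ graphs that do not depend on $h$. The constructed solution is nonconstant and $4h$-periodic, and has $\mathcal E=O(h)$. $\blacksquare$

**Corollary 1.** *Fix $p$ and the constants in P1–P5 and Assumption 1, with $k_\zeta>0$. Call a profile $b$ admissible if there are $\beta,\mu,\nu$ for which (5) achieves leader tracking along every solution of every network, of any size, that satisfies P1–P5 and Assumptions 1 and 2. Then $b$ is admissible if and only if*
$$b_k>\frac{\kappa-1}{2\sqrt\kappa}\Big(\sum_{l>k}b_l^2\Big)^{1/2},\qquad k=1,\dots,p-1.\tag{23}$$
*In particular, equal amplitudes are admissible if and only if $(p-1)\theta^2<1$, and every admissible profile has $\|b\|\ge\omega^{p-1}$.*

*Proof.* Condition (23) says that $\delta(b)>0$, so the equivalence follows from Theorems 1 and 4. For $b=\mathbf 1$, the strongest of the inequalities is the one with $k=1$. Finally, (23) gives $\|b^{\ge k}\|>\omega\|b^{>k}\|$ for $k<p$, and $b_p=1$. $\blacksquare$

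**Remark 4** (Size of the gains). For $\kappa>1$, Corollary 1 shows that amplitude ratios growing exponentially with $p$ are unavoidable for algorithm (5) over this class of networks. It makes no claim about other algorithms or about a particular network. The bound on the scale $\beta$ in (13) is only sufficient.

## V. Examples

Both examples are computed in closed form.

*Equal amplitudes on a fixed graph.* Switching is not needed for a single signum gain to fail. Take $n=p=3$, $q_0\equiv0$, and $C_i=0$, $g_i=\zeta_i=0$. Let $a_{12}=a_{23}=a_{31}=5$ and $a_{i0}=1$, with all other weights zero. Put
$$x_1=(4,3,2)^\top,\quad x_2=(2,4,3)^\top,\quad x_3=(3,2,4)^\top,\quad \varsigma_i=\mathbf 1-2e_i,$$
$$M_i=I-\tfrac1{29}x_ix_i^\top+\varsigma_i\varsigma_i^\top.$$
Since $\|x_i\|^2=29$ and $\varsigma_i^\top x_i=1$, each $M_i$ is positive definite and $M_ix_i=\varsigma_i$. With $x_4=x_1$, the vector $5(x_{i+1}-x_i)-x_i$ is a cyclic shift of $(-14,2,3)^\top$, with sign pattern $\varsigma_i$. For all $\beta,\mu,\varepsilon>0$, it follows that
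$$q_i(t)=(\varepsilon+\beta t^2/2)\,x_i$$
solves (2), (18) with $b=\mathbf 1$. The network diverges from arbitrarily small initial errors. With the gains of Theorem 2, the same network is exponentially stable.

*Computing the gains.* Let $p=2$, $k_m=1$ and $k_M=9$, so that $\theta=4/3$ and $\omega=5/3$. Suppose $k_C=0.5$, $k_g=9$, $k_\zeta=1$ and $k_p=k_q=0.1$. The admissible profiles are exactly those with $b_1>4/3$. Choose $b=(7/3,1)^\top$, $\mu=1$ and $\nu=0.25$. Then $\delta=1$, $\mathcal Y=15$ and $\xi(\mathcal Y)=259.3$, so $\beta=1300$ satisfies (13). These gains serve any number of agents, any initial condition and any switching among rooted graphs.

## VI. Conclusion

A bounded, memoryless relay achieves global leader tracking for fully actuated Euler-Lagrange agents satisfying P1–P5, provided that the leader's velocity and acceleration have known bounds and the sensing graph is rooted at almost every time. Compared with [1], this removes the bound on the initial conditions, the observer and its communication graph, the dwell time, and all dependence of the gains on the network. The admissible ratios of the relay amplitudes are exactly those in (23). We have not determined the smallest sufficient scale $\beta$, and robustness to measurement errors has been proved only for fixed graphs.
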